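# OPTIMAL CONTROL PROBLEMS WITH MIXED CONSTRAINTS UNDER A ONE-SIDED BOUNDED SLOPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The necessary conditions of Clarke and de Pinho for mixed constraints rest on a bounded slope condition, which makes the velocity set Lipschitz in the state. We replace that condition by a one-sided inequality. The control is split into two parts. The first may enter nonconvexly and is subject to a radius function. The second may depend discontinuously on the state, provided that it generates convex, integrably bounded velocity sets and that optimality is not localized with respect to it. We obtain a bounded costate that satisfies nontriviality at the final time, transversality, a Weierstrass condition for the changes of velocity that persist at nearby states, and an averaged Euler condition along every direction in which the slope remains bounded. Under the two-sided hypotheses this gives the theorem of Clarke and de Pinho, with the Weierstrass condition on the open ball. In general the costate need not have bounded variation. It does when the non-Lipschitz part of the dynamics acts monotonically along finitely many fixed directions, independent or not. This yields a maximum principle for polyhedral friction and reflection terms combined with nonsmooth mixed constraints.

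**Key words.** optimal control, necessary conditions, mixed constraints, one-sided Lipschitz condition, nonsmooth analysis

**AMS subject classifications.** 49K15, 49K21, 49J52

## 1. Introduction

This article concerns necessary conditions for control problems with a mixed constraint $(x(t),u(t))\in S(t)$. The reference result is Theorem 2.1 of Clarke and de Pinho [6], which builds on Clarke's stratified theory [5]. Its bounded slope and Lipschitz hypotheses force the costate to satisfy $|p'|\le k(t)(|p|+\lambda_0)$ with $k$ summable.

Many constraints fall outside this framework. Take the dynamics $x'=v-w$ with one of
$$w\in\operatorname{Sign}(x),\qquad w^3=x,\qquad w\in\partial\varphi(x)\quad(\varphi\text{ convex and nonsmooth}).$$
The constraint set has normals $(\alpha,0)$ with $\alpha$ of either sign, so its slope is unbounded. The system is nonetheless stable in forward time, and its costate formally satisfies half of the estimate above:
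$$\langle p',p\rangle\ge -k(t)\,|p|\,(|p|+\lambda_0).$$

We show that this half suffices for necessary conditions. The main result, Theorem 2.1, keeps the radius function, the measurable dependence on time and the arbitrary closed endpoint set of [6]. It has three restrictions:

- the non-Lipschitz part $w$ of the control must generate convex, integrably bounded velocity sets;
- the local minimum is not localized in $w$;
- the running cost must still vary in a Lipschitz way when the state is displaced.

None of these adds anything to the hypotheses of [6] when $w$ is absent.

Section 3 recovers the theorem of [6] and gives a criterion for the costate to have bounded variation. Section 4 treats dynamics with a subdifferential term. Section 5 discusses earlier work and gives examples, and Section 6 contains the main proofs.

We write $N^P$ and $N^L$ for the proximal and limiting normal cones, and $\partial_L$ for the limiting subdifferential. Their calculus and the usual measurable selection theorems are used freely; see [19]. We also use the following fact on Young measures (see [1]). A uniformly integrable sequence $y_i:[a,b]\to\mathbb R^l$ has a subsequence that *generates* a measurable family of probability measures $\nu_t$. This means that $\phi(y_i)\to\int\phi\,d\nu_t$ weakly in $L^1$ for every continuous $\phi$ of at most linear growth. For almost every $t$, the support of $\nu_t$ consists of cluster points of $(y_i(t))$.

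## 2. A one-sided theorem on mixed constraints

The problem is that of [6]:
$$(P)\quad\left\{\begin{array}{l}\text{Minimize } J(x,u):=\ell(x(a),x(b))+\int_a^b\Lambda_t(x(t),u(t))\,dt\ \text{ subject to}\\[2pt] x'(t)=f_t(x(t),u(t)),\quad (x(t),u(t))\in S(t)\ \text{ a.e.},\quad (x(a),x(b))\in E.\end{array}\right.$$
Here $x$ is an arc (an absolutely continuous function) in $\mathbb R^n$, and $u$ is measurable with values in $\mathbb R^m$. Throughout, $f,\Lambda,S$ are $\mathcal L\times\mathcal B$ measurable, $E$ is closed and $\ell$ is locally Lipschitz. A pair is *admissible* if it meets the constraints and has finite cost.

We write $u=(v,w)$, where either component may be absent. Fix an admissible pair $(x_*,u_*)$, a number $\epsilon>0$ and a measurable radius function $R:[a,b]\to(0,+\infty]$. Fix also measurable real functions $k_S>0$, $k>0$ and $k_0$, with $k$ summable and $0\le k_0\le k$.

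We call $(x_*,u_*)$ a *local minimum of radius $R$* if $J(x,u)\ge J(x_*,u_*)$ for all admissible pairs such that
$$|x(t)-x_*(t)|\le\epsilon,\quad |v(t)-v_*(t)|\le R(t)\ \text{ a.e.},\quad \int_a^b\frac{k}{k_S}\,|v-v_*|\,dt\le\epsilon .$$
Every strong local minimum has this property for small $\epsilon$.

Set $F=(f,\Lambda)$ and $e_*(t)=F_t(x_*(t),u_*(t))$. Points of $\mathbb R^n\times\mathbb R$ are written $e=(e^f,e^\Lambda)$. The hypotheses concern the set
$$G(t):=\{(x,v,F_t(x,v,w)):\ (x,v,w)\in S(t),\ |x-x_*(t)|\le\epsilon,\ |v-v_*(t)|\le R(t)\}.$$
A point of $G(t)$ is *inner* if both inequalities are strict. Each hypothesis below is imposed for almost every $t$.

**G:** The set $G(t)$ is closed, its sections $G(t,x,v)=\{e:(x,v,e)\in G(t)\}$ are convex, and
$$|e-e_*(t)|\le k(t)\big(1+|v-v_*(t)|/k_S(t)\big)\quad\text{on }G(t).$$

The *one-sided bounded slope condition* is the following.

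**OBS:** If $(\alpha,\beta,q)$, with $q=(p,q_0)\in\mathbb R^n\times\mathbb R$, is a proximal normal to $G(t)$ at an inner point, then
$$\langle\alpha,p\rangle\ge-|p|\,\big(k_0(t)|q|+k_S(t)|\beta|\big).$$

For comparison, the hypotheses of [6] give $|\alpha|\le k_0|q|+k_S|\beta|$. We need only a metric consequence of OBS, which Proposition 2.2 establishes.

**OL:** Let $(x,v,e)\in G(t)$ be inner, and let $\hat x$ satisfy $|\hat x-x_*(t)|<\epsilon$ and $|v-v_*(t)|+k_S(t)|\hat x-x|<R(t)$. Then some $(\hat x,\hat v,\hat e)\in G(t)$ satisfies
$$|\hat v-v|\le k_S|\hat x-x|,\qquad \langle\hat x-x,\hat e^f-e^f\rangle\le k_0|\hat x-x|^2,\qquad|\hat e^\Lambda-e^\Lambda|\le k_0|\hat x-x|.$$

The conclusions involve three further notions.

*Cluster velocities.* Let $\Sigma(t)\subset G(t,x_*(t),v_*(t))$ be a measurable closed-valued multifunction with the following property. Suppose that $(x_i,v_i,e_i)$ are measurable selections of $G$, that the $x_i$ are arcs with $x_i'=e_i^f$, and that $|v_i-v_*|/k_S$ is uniformly bounded. If $x_i\to x_*$ uniformly and $v_i\to v_*$ in measure, then $\operatorname{dist}(e_i,\Sigma)\to0$ in measure.

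The whole section $G(t,x_*(t),v_*(t))$ always has this property, so this is not a hypothesis. A smaller $\Sigma$ gives sharper conclusions. One may take $\Sigma=\{e_*\}$ when $w$ is absent, and in the setting of Section 4.

*Persistent increments.* We denote by $D(t)$ the set of $z\in\mathbb R^{n+1}$ with this property: whenever $(x_i,v_i,e_i)\in G(t)$ converges to a point of $\{(x_*(t),v_*(t))\}\times\Sigma(t)$, there are $(x_i,\hat v_i,\hat e_i)\in G(t)$ with
$$\hat e_i-e_i\to z,\qquad\limsup|\hat v_i-v_*(t)|<R(t).$$

*Fields of bounded slope.* A $C^1$ map $h:\mathbb R\times\mathbb R^n\to\mathbb R^n$ is *of bounded slope* if there are $\delta>0$, $C\geq 0$ and a summable $\kappa$ such that, for almost every $t$,
$$\langle\alpha,h(t,x)\rangle\le\kappa(t)|q|+Ck_S(t)|\beta|$$
for all proximal normals $(\alpha,\beta,q)$ at inner points $(x,v,e)$ with $|x-x_*(t)|<\delta$. For such $h$ and $q=(p,q_0)$ we set
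$$\sigma_h(t,q):=\limsup\ \big\{\langle\alpha,h(t,x)\rangle+\langle p,\ \partial_th(t,x)+D_xh(t,x)e^f\rangle\big\}.$$
The upper limit is taken over $(\alpha,\beta,\hat q)\in N^L_{G(t)}(x,v,e)$, as $(x,v,\beta,\hat q)\to(x_*(t),v_*(t),0,q)$ and $\operatorname{dist}(e,\Sigma(t))\to0$.

Thus $\sigma_h$ is the largest rate of change of $\langle p,h\rangle$ that the Euler inclusion permits. It is measurable, because the graph of $N^L_{G(t)}$ depends measurably on $t$ [19, Theorem 14.26]. For bounded $q$ it has a summable upper bound.

**THEOREM 2.1.** *Let $(x_*,u_*)$ be a local minimum of radius $R$ for $(P)$. Assume G and OL, and that $R\ge\eta k_S$ a.e. for some $\eta>0$. Then there exist $\lambda_0\in\{0,1\}$, a bounded measurable function $p:[a,b]\to\mathbb R^n$, and a measurable family of probability measures $\nu_t$ on $\mathbb R^n$ with mean $p(t)$ a.e., which satisfy the following.*

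1. **Nontriviality:** $(\lambda_0,p(b))\ne0$.

2. **Transversality:** $(p(a),-p(b))\in\lambda_0\partial_L\ell(x_*(a),x_*(b))+N^L_E(x_*(a),x_*(b))$.

3. **Growth estimate:** *for every $t$,*
$$\lambda_0+|p(t)|\le(\lambda_0+|p(b)|)\exp\Big(\int_t^bk_0\,ds\Big).$$
*For almost every $t$ the same bound holds at every point of the support of $\nu_t$.*

4. **Weierstrass condition:** *for almost every $t$,*
$$\langle p(t),z^f\rangle-\lambda_0z^\Lambda\le0\quad\forall z\in D(t),$$
*and $p(t)$ may be replaced here by any point of the support of $\nu_t$.*

5. **Euler condition:** *for every field $h$ of bounded slope, $\langle p(t),h(t,x_*(t))\rangle$ agrees at $a$, at $b$ and almost everywhere with a function $\psi$ of bounded variation such that*
$$\psi(t_2)-\psi(t_1)\le\int_{t_1}^{t_2}\!\!\int\sigma_h\big(t,(\pi,-\lambda_0)\big)\,\nu_t(d\pi)\,dt\qquad(a\le t_1<t_2\le b).$$
*Moreover, for almost every $t$, $\nu_t$ is carried by $\{\pi:\langle\pi-p(t),h(t,x_*(t))\rangle=0\}$.*

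The measures $\nu_t$ record possible oscillations of the costate in the directions where the slope is unbounded. They are Dirac masses in each of the cases treated in Section 3. If the final state is free, conclusions 1 and 2 force $\lambda_0=1$.

**PROPOSITION 2.2.** *Conditions G and OBS imply G and OL with $(k_0,k_S,k)$ replaced by $(3k_0,3k_S,3k)$. Hence Theorem 2.1 holds under OBS, with $3k_0$ in the growth estimate.*

*Proof.* Only OL needs proof. Fix $t$, an inner point $(x,v,e)$, and $\hat x=x+sh$ with $|h|=1$ and $s>0$. Suppose that $|\hat x-x_*|<\epsilon$ and $|v-v_*|+3k_Ss<R$. Take $\kappa>k_0(t)$, $\delta\in(0,1)$ and $K>0$, and put $\chi(y)=\max\{y,\delta y\}$. Minimize
$$K|X-x-\tau h|^2+\frac{|V-v|}{k_S}+\frac{|Z^\Lambda-e^\Lambda|+\chi(\langle h,Z^f-e^f\rangle)}{\kappa}-3\tau$$
over $\tau\in[0,s]$ and the compact set of $(X,V,Z)\in G(t)$ with $|V-v|\le4k_Ss$.

The minimum is at most $0$. So for $\delta$ small and $K$ large, a minimizer is inner and has $|V-v|<4k_Ss$. Fermat's rule gives a limiting normal $(\alpha,\beta,q)$ to $G(t)$ with
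$$\alpha=2K(x+\tau h-X),\qquad k_S|\beta|\le1,\qquad\kappa|q|\le\sqrt2,$$
in which $p$ is a strictly negative multiple of $h$. Condition OBS passes to limiting normals, and yields $\langle\alpha,h\rangle\le1+\sqrt2$.

The derivative of the objective in $\tau$ is $\langle\alpha,h\rangle-3<0$, so $\tau=s$. Now let $K\to\infty$, then $\delta\downarrow0$, then $\kappa\downarrow k_0(t)$. By compactness we obtain the required point. □

## 3. The two-sided case, and costates of bounded variation

Wherever the slope is bounded in all directions, the Euler condition takes its familiar form.

**COROLLARY 3.1.** *In Theorem 2.1, let $I$ be a relatively open subinterval of $[a,b]$. Suppose that, for almost every $t\in I$, the proximal normals at inner points satisfy $|\alpha|\le\kappa(t)|q|+Ck_S(t)|\beta|$, with $\kappa$ locally summable on $I$. Then $\nu_t$ is the Dirac mass at $p(t)$ for almost every $t\in I$. After a change on a null subset of $(a,b)$, $p$ is locally absolutely continuous on $I$, and a.e. on $I$*
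$$p'(t)\in\operatorname{co}\big\{\alpha:\ (\alpha,0,p(t),-\lambda_0)\in N^L_{G(t)}(x_*(t),v_*(t),e)\text{ for some }e\in\Sigma(t)\big\}.$$

*Proof.* Let $\chi(t)$ be $C^1$, with support in $I$ relative to $[a,b]$, and equal to $1$ on a compact interval $I'\subset I$. For each $h_0\in\mathbb R^n$, the fields $\pm\chi h_0$ are of bounded slope. Conclusion 5 then gives the Dirac property and absolute continuity on $I'$.

The set in braces is compact. On the interior of $I'$, its support function at $h_0$ equals $\sigma_{\chi h_0}(t,(p(t),-\lambda_0))$. It remains to differentiate the Euler condition for a countable dense set of $h_0$. □

We now recall the hypotheses of [6, Theorem 2.1]. Here $w$ is absent and $u=v$.

**CP:** For almost every $t$, the set $S_*(t)=\{(x,u)\in S(t):|x-x_*(t)|\le\epsilon,\ |u-u_*(t)|\le R(t)\}$ is closed. On a neighborhood of it, $F_t$ is Lipschitz with ranks $k_x(t)$ in $x$ and $k_u(t)$ in $u$. Proximal normals $(\alpha,\beta)$ to $S(t)$ at its points satisfy $|\alpha|\le k_S(t)|\beta|$. The functions $k_x$ and $k_Sk_u$ are summable, and $R\ge\eta k_S$.

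Closedness of $S_*(t)$ is how we read the local closedness assumed in [6]. We may suppose that $\epsilon\le1$. Adding $\min\{R,1/(1+k_u)\}$ to $k_S$, we may also suppose that $k_S>0$. We then put $k_0=k_x+k_Sk_u$ and $k=1+k_0$.

**COROLLARY 3.2** (Clarke and de Pinho). *Assume CP, and let $(x_*,u_*)$ be a local minimum of radius $R$. Then there are an arc $p$ and $\lambda_0\in\{0,1\}$ such that $(\lambda_0,p(t))$ never vanishes, transversality holds, and for almost every $t$*
$$p'(t)\in\operatorname{co}\big\{\alpha:(\alpha,0)\in\partial_L\{\lambda_0\Lambda_t-\langle p(t),f_t\rangle\}(x_*(t),u_*(t))+N^L_{S(t)}(x_*(t),u_*(t))\big\}.\tag{3.1}$$
*Moreover, for almost every $t$, $u_*(t)$ maximizes $\langle p(t),f_t(x_*(t),u)\rangle-\lambda_0\Lambda_t(x_*(t),u)$ over the $u$ with $(x_*(t),u)\in S(t)$ and $|u-u_*(t)|<R(t)$.*

*Proof.* Condition G holds, since the sections have at most one point. By the sum rule, a limiting normal $(\alpha,\beta,q)$ at an inner point satisfies
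$$(\alpha,\beta)\in\partial_L\langle-q,F_t\rangle(x,u)+N^L_{S(t)}(x,u).$$
Therefore $|\alpha|\le k_0|q|+k_S|\beta|$. So OBS holds, and Corollary 3.1 applies with $I=[a,b]$. This gives (3.1), and Gronwall's lemma gives nontriviality at every $t$. For each $u$ in the last assertion, OL and the continuity of $F_t$ show that $F_t(x_*(t),u)-e_*(t)\in D(t)$. □

Inclusion (3.1) implies the Euler adjoint inclusion stated in [6]. Since
$$|x'-x_*'|\le k|x-x_*|+(k/k_S)|u-u_*|,$$
a local minimum in the sense of [6] is one in our sense, for a smaller $\epsilon$. The version for radii tending to infinity follows by the compactness argument given there. The open ball in the Weierstrass condition cannot be replaced by the closed one (Example 3 below).

Between the general case and the two-sided one lies the following condition.

**OLF:** There are unit vectors $n_1,\dots,n_L$ such that OL holds with its second inequality strengthened to
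$$\hat e^f-e^f=g-\sum_ja_jn_j,\qquad|g|\le k_0(t)|\hat x-x|,\qquad a_j\langle n_j,\hat x-x\rangle\ge0\ \text{ for all }j.$$

The $n_j$ need not be independent, and the $a_j$ need not be small when $\hat x$ is near $x$.

**THEOREM 3.3.** *If OLF is added to the hypotheses of Theorem 2.1, then its conclusions hold with $p$ of bounded variation and with $\nu_t$ the Dirac mass at $p(t)$.*

## 4. Dynamics with a subdifferential term

Let $\varphi:\mathbb R^n\to\mathbb R$ be convex. We consider $(P)$ with running cost $\Lambda_t(x,v)$ and
$$x'=g_t(x,v)-w,\qquad w\in\partial\varphi(x),\qquad(x,v)\in S_0(t).$$
We assume that $(g,\Lambda,S_0)$ satisfy CP around $(x_*,v_*)$. We take $k_S$ and $k_0$ as in Section 3, and $k=1+k_0+2M$, where $M$ bounds $\partial\varphi$ within distance $\epsilon$ of the range of $x_*$. Let $W(x)$ be the linear span of $\partial\varphi(x)-\partial\varphi(x)$.

**THEOREM 4.1.** *Under these assumptions, let $(x_*,v_*,w_*)$ be a local minimum of radius $R$.*

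1. *The conclusions of Theorem 2.1 hold with $\Sigma=\{e_*\}$ and with $3k_0$ in the growth estimate. For almost every $t$, $v_*(t)$ maximizes $\langle p(t),g_t(x_*(t),v)\rangle-\lambda_0\Lambda_t(x_*(t),v)$ over the $v$ with $(x_*(t),v)\in S_0(t)$ and $|v-v_*(t)|<R(t)$.*

2. *Suppose that $\varphi$ is a maximum of finitely many affine functions. Then $p$ can be taken of bounded variation, with $dp=\alpha(t)\,dt+dm$ on $[a,b]$, where:*
   - *$\alpha(t)$ belongs a.e. to the right side of (3.1), written for $(g,\Lambda,S_0)$;*
   - *$m$ is a finite vector measure with $\frac{dm}{d|m|}(t)\in W(x_*(t))$ for $|m|$-almost every $t$;*
   - *for almost every $t$, $\langle p(t),\cdot\rangle$ is constant on the smallest face of $\partial\varphi(x_*(t))$ that contains $w_*(t)$.*

No qualification is imposed on the affine pieces of $\varphi$. Part 2 covers dry friction terms $\varphi(x)=\sum_j|\langle n_j,x\rangle|$ with arbitrary $n_j$.

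It also covers the reflected system $x'\in g_t(x,v)-N_P(x)$, $x(a)\in P$, for any nonempty polyhedron $P$, when $|g|\le M_0$. Indeed, Hoffman's error bound provides a polyhedral $\varphi\ge M_0\operatorname{dist}(\cdot,P)$ that vanishes on $P$. Along solutions of $x'\in g-\partial\varphi(x)$ the distance to $P$ does not increase, and $\partial\varphi\subset N_P$ on $P$. Conversely, the reaction in the reflected system is orthogonal to $x'$ a.e., so it has norm at most $M_0$ and lies in $\partial\varphi(x)$. The two systems therefore have the same solutions starting in $P$.

## 5. Relation to the literature

The theorem of [6] has been extended in several directions. Li and Ye [16] use calmness and pseudo-Lipschitz qualifications. Boccia, de Pinho and Vinter [4] add pure state constraints. Ioffe [14] enlarges the set of velocities covered by the Weierstrass condition. These results retain two-sided Lipschitz behavior of the velocity set near the optimal process, which is the hypothesis weakened here. We do not treat pure state constraints, nor velocities outside the radius.

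For smooth nonregular mixed constraints, Dmitruk and Osmolovskii [9] obtain a costate of bounded variation, with a stationarity condition in place of the Weierstrass condition. See [3] for recent work on the degeneracy of such multipliers, and [18] for a recent constraint qualification for the weak maximum principle.

When $v$ is absent and $\Lambda=0$, OL is the one-sided Lipschitz condition studied by Donchev and Farkhi [10]. Lemma 6.1 below adapts their stability estimate. Optimal control under that condition is studied in [11, 17] through discrete approximations, and [17] gives necessary conditions for the discretized problems. We know of no earlier maximum principle in continuous time under OL.

For variational inequalities and sweeping processes there is a large literature based on smoothing or discretization; see for example [2, 7, 8]. Part of it treats moving or controlled sets, or gives further information on the measure $m$, and Theorem 4.1 does not contain those results. Its contribution is to combine an arbitrary polyhedral term with nonconvex, nonsmooth mixed constraints and an arbitrary closed endpoint set.

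Several ingredients of our proofs are borrowed. The combination of Ekeland's principle with exact penalization follows Ioffe [13]. Decoupling the state by a quadratic penalty is a device of Clarke [5]. The Lyapunov function in the proof of Theorem 3.3 comes from the theory of the polyhedral Skorokhod problem and stop operator [12, 15].

**Example 1.** On $[0,1]$ consider
$$x_1'=v+w,\quad x_2'=v,\quad w^3+x_1=0,\quad|v|\le1,\quad x(0)=0,$$
with $x(1)$ free and $R=+\infty$. The bounded slope condition fails at $x_1=0$. For both costs below, G and OL hold with $k_0=0$ (take $\hat v=v$).

For the cost $\int_0^1|v|\,dt-x_1(1)$ the zero process is optimal, because $|x_1|'\le|v|$. The *conclusion* of [6] fails here. The $w$-component of the Euler inclusion gives $p_1\equiv0$, while transversality gives $p(1)=(\lambda_0,0)$, contradicting nontriviality. Theorem 2.1 applies, with $\lambda_0=1$.

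For the cost $x_2(1)$, Theorem 2.1 gives $p(1)=(0,-1)$ at any local minimum. The fields $\pm(0,1)$ are of bounded slope and give $p_2=-1$ a.e. The growth estimate then forces $p_1=0$, and the Weierstrass condition identifies the solution $v_*=-1$.

**Example 2.** Bounded variation cannot be asserted in Theorem 2.1. Let $Q$ be the rotation of $\mathbb R^2$ through a right angle. Minimize $x_1(1)$ on $[0,1]$ subject to $x(0)=0$ and
$$x'=\min\{1/t,\ \log(1/|x|)\}\,Qx .$$
The only admissible arc is $0$. On the unit ball the field is bounded, and the symmetric part of its Jacobian has norm at most $1$. So G and OL hold.

Any multiplier has $\lambda_0=1$ and $|p(1)|=1$. Corollary 3.1 applies on $(0,1]$ and gives $p'=Qp/t$. Thus $|p|=1$ and $|p'|=1/t$, so $p$ has infinite variation.

**Example 3.** The Weierstrass condition is stated in [6] on the closed ball, where it can fail; [16] works with open balls. On $[0,1]$, minimize $-x(1)$ subject to $x'=u$, $x(0)=0$ and $u\in\{0,1+|x|\}$, with $R=1$. Condition CP holds at the zero process with $k_S=1$.

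Within the radius, $u\neq0$ is possible only where $x=0$, and $x'=0$ a.e. on that set. So the zero process is a local minimum of radius $1$. Its only possible multiplier is $p=\lambda_0=1$, which violates the Weierstrass inequality at $u=1$.

## 6. Proofs of Theorems 2.1, 3.3 and 4.1

The main difficulty is that OL controls the distance between trajectories, but not the distance between their velocities. We therefore apply Ekeland's principle twice. The first application uses a weak metric. The second uses a strong metric, and comes only after an exact penalty has secured a bound on the costate.

### Normalization

Until Proposition 6.2 is proved, we translate $G(t)$ by $(x_*,v_*,e_*)$ and divide $v$ by $k_S$, adjusting $E$ and $\ell$ accordingly. Thus $x_*=0$, $v_*=0$, $e_*=0$, $k_S=1$ and $R\ge\eta$. We may suppose that $\eta\le1$. Put
$$d\mu=k\,dt,\qquad c(t)=\exp\int_t^bk_0\,ds.$$

Fix an integer $N\ge2$ and set
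$$r(t)=\min\{(1-1/N)R(t),N\},\qquad\eta_0=\eta/(2N).$$
Then $r\ge\eta/2$ and $r+2\eta_0\le R$. The set $G_N(t)=\{(x,v,e)\in G(t):|v|\le r(t)+\eta_0\}$ is compact, and $|e|\le(N+2)k$ on it. Constants $C$ may depend on $N$, but not on the parameters $\delta,\rho,K$ below.

A *quasi-process* $\omega=(x,v,e,\xi)$ consists of a measurable selection $(x,v,e)$ of $G_N$ and an arc $\xi$. Its *defect* is $d=\xi'-e^f$. It is a *process* if $x=\xi$ and $d=0$. By measurable selection, every process comes from a control $(v,w)$.

We shall use the following *closure property*. Let $(x_l,v_l,e_l)$ be selections of $G_N$ with $(x_l,v_l)\to(x,v)$ a.e. Then a subsequence of $e_l$ converges weakly in $L^1$ to some $e$, and $(x,v,e)$ is a selection of $G_N$. This follows from the Dunford–Pettis theorem and Mazur's lemma, since $G_N(t)$ is compact with convex sections.

### Correcting a quasi-process

**LEMMA 6.1.** *There are $\delta_*>0$ and $C$ with the following property. Let $\omega$ be a quasi-process with $|v|\le r+\eta_0/2$, $\|\xi\|_\infty\le\delta_*$, $\|d\|_1\le\delta_*$ and $\|x-\xi\|_\infty\le\delta$, where $0<\delta\le\delta_*$. Then there is a process $\tilde\omega$ with $\tilde x(a)=\xi(a)$ such that*
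$$\max\{\|\tilde x-\xi\|_\infty,\|\tilde v-v\|_\infty\}\le\int_a^bc|d|\,dt+C\sqrt\delta,$$
$$\Big|\int_a^b(\tilde e^\Lambda-e^\Lambda)\,dt\Big|\le\int_a^b(c-1)|d|\,dt+C\sqrt\delta .$$

*Proof.* Partition $[a,b]$ into cells $[t_j,t_{j+1})$ of $\mu$-measure at most $\delta/(4N+8)$. We build a quasi-process $\omega_1$ cell by cell, starting from $\xi_1(a)=\xi(a)$. On the $j$th cell put $x_1(t)=\xi_1(t_j)$. Choose $(v_1,e_1)(t)$ measurably, by applying OL to $(x,v,e)(t)$ with $\hat x=x_1(t)$. Then set $\xi_1'=e_1^f$. Thus $\omega_1$ has zero defect and $\|x_1-\xi_1\|_\infty\le\delta/4$.

Let $y=\xi_1-\xi$. Since $|y-(x_1-x)|\le2\delta$, OL gives
$$\langle y,y'\rangle\le k_0|y|^2+|y||d|+Ck\delta .$$
So $Y=(|y|^2+\delta)^{1/2}$ satisfies $Y'\le k_0Y+|d|+Ck\sqrt\delta$, whence
$$|y(t)|\le\int_a^t\exp\Big(\int_s^tk_0\Big)|d(s)|\,ds+C\sqrt\delta .$$
We also have $|v_1-v|\le|y|+2\delta$ and $|e_1^\Lambda-e^\Lambda|\le k_0(|y|+2\delta)$. With Fubini's theorem, this shows that $\omega_1$ satisfies the estimates of the lemma.

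Now repeat the construction from $\omega_1$ with $\delta/4$ in place of $\delta$, and so on. The step from $\omega_l$ to $\omega_{l+1}$ changes $\xi$ and $v$ (uniformly), and $\int e^\Lambda$, by at most $C2^{-l}\sqrt\delta$.

If $\delta_*$ is small, these bounds show inductively, cell by cell, that all states stay in the open ball of radius $\min\{\epsilon,\eta_0/4\}$, and that the total change of $v$ stays below $\eta_0/2$. Hence every use of OL is legitimate, and each $\omega_l$ takes values in $G_N$. The closure property gives the limit process. □

### Approximate multipliers

The next statement is in the original coordinates.

**PROPOSITION 6.2.** *There exist arcs $\xi_i,p_i$, numbers $\lambda_i$, positive numbers $\gamma_i\to0$, measurable inner points $(x_i,v_i,e_i)(t)\in G(t)$, and measurable normals*
$$(\alpha_i,\beta_i,\hat q_i)(t)\in N^L_{G(t)}\big((x_i,v_i,e_i)(t)\big)$$
*such that, with $q_i=(p_i,-\lambda_i)$, the following hold.*

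**(a)** *$x_i$ and $\xi_i$ tend to $x_*$ in $L^\infty$. Almost everywhere, $v_i\to v_*$, $\beta_i\to0$ and $\operatorname{dist}(e_i,\Sigma)\to0$.*

**(b)** *$|\hat q_i-q_i|\le\gamma_i$, and the following functions tend to $0$ in $L^1$:*
$$(k/k_S)|v_i-v_*|,\quad\xi_i'-e_i^f,\quad\alpha_i-p_i',\quad k_S\beta_i,\quad|p_i'|\,|x_i-\xi_i|.$$

**(c)** *$(\lambda_i,p_i(a),p_i(b))$ tends to a nonzero limit $(\lambda_0,p_a,p_b)$ that has $\lambda_0\ge0$ and satisfies transversality. For all $t$,*
$$\lambda_0+|p_i(t)|\le(\lambda_0+|p_b|)c(t)+\gamma_i.$$

**(d)** *There are functions $r_i\to R$ such that, for almost every $t$,*
$$\langle q_i,e-e_i\rangle\le\gamma_i\big((k/k_S)|v-v_i|+|e-e_i|\big)$$
*whenever $(x_i(t),v,e)\in G(t)$ and $|v-v_*(t)|\le r_i(t)$.*

*Proof.* We work in the normalized coordinates. With $N$ fixed, we take $\rho>0$ small, and then $K$ large.

**Step 1: a perturbed problem without endpoint constraints.** For quasi-processes define
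$$\Gamma(\omega)=\Big(\xi(a),\xi(b),\int e^\Lambda dt\Big),\qquad B(v)=\rho^{-1/4}\int(|v|-r)^+d\mu,$$
$$\Delta(\omega,\tilde\omega)=\|\xi-\tilde\xi\|_\infty+\int|v-\tilde v|\,d\mu+\Big|\int(e^\Lambda-\tilde e^\Lambda)\,dt\Big|.$$
By the closure property, the processes form a complete pseudometric space for $\Delta$. Let
$$T=\{(y_a,y_b,y_0):(y_a,y_b)\in E,\ \ell(y_a,y_b)+y_0\le\ell(0,0)-\rho\}.$$

The continuous nonnegative functional $\operatorname{dist}(\Gamma(\omega),T)+B(v)$ is at most $\rho$ at the zero process. Ekeland's principle gives a process $\bar\omega$ with $\Delta(\bar\omega,0)\le\sqrt\rho$, at which the functional has a value $\bar m\le\rho$, and which minimizes the functional plus $\sqrt\rho\,\Delta(\cdot,\bar\omega)$. Local optimality implies that $\Gamma(\bar\omega)\notin T$.

Let $\tau$ be a point of $T$ nearest to $\Gamma(\bar\omega)$, and put $\theta(y)=|y-\tau|$. Then
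$$\bar m\le\theta(\Gamma(\tilde\omega))+B(\tilde v)+\sqrt\rho\,\Delta(\tilde\omega,\bar\omega)\quad\text{for every process }\tilde\omega,\tag{6.1}$$
with equality at $\bar\omega$. The unit vector $\zeta=(\zeta_a,\zeta_b,\lambda):=\nabla\theta(\Gamma(\bar\omega))$ is a proximal normal to $T$ at $\tau$. Hence
$$\lambda\ge0,\qquad(\zeta_a,\zeta_b)\in\lambda\,\partial_L\ell(\tau_a,\tau_b)+N_E^L(\tau_a,\tau_b).\tag{6.2}$$

Choose $\delta_0>0$ so that $\theta$ is smooth, with $|\nabla\theta-\zeta|\le\rho$, within distance $2\delta_0$ of $\Gamma(\bar\omega)$. Since $\theta$ is $1$-Lipschitz, for $|y-\Gamma(\bar\omega)|\le\delta_0$ and any $\tilde y$ we have
$$\theta(\tilde y)-\theta(y)\le\langle\zeta,\tilde y-y\rangle+\rho|\tilde y-y|+2(|\tilde y-y|-\delta_0)^+.\tag{6.3}$$

**Step 2: exact penalization of the defect.** Put $A(t)=|\zeta_b|c(t)+\lambda(c(t)-1)+\rho^{1/5}$. On the set $\mathcal Q$ of quasi-processes with $|\Gamma(\omega)-\Gamma(\bar\omega)|\le\delta_0$, define
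$$\begin{aligned}\Phi_K(\omega)={}&\theta(\Gamma(\omega))+B(v)+2\sqrt\rho\,\Delta(\omega,\bar\omega)+\int A|d|\,dt+2\big(2c(a)\|d\|_1-\delta_0\big)^+\\&+\rho\|e-\bar e\|_1+K\int|x-\xi|^2d\mu .\end{aligned}$$
Then $\Phi_K(\bar\omega)=\bar m$. We claim that, for small $\rho$,
$$\Delta(\omega,\bar\omega)+\|d\|_1+\|e-\bar e\|_1+K\int|x-\xi|^2d\mu\longrightarrow0\quad(K\to\infty),\tag{6.4}$$
uniformly over the $\omega\in\mathcal Q$ with $\Phi_K(\omega)\le\bar m$.

Such an $\omega$ has $\Delta(\omega,0)\le2\sqrt\rho$ and $\|d\|_1\le\rho^{4/5}$. Let
$$Z_1=\{|x-\xi|>K^{-1/3}\},\qquad Z_2=\{|v|>r+\eta_0/2\}.$$
Then $\mu(Z_1)\le\rho K^{-1/3}$ and $\mu(Z_2)\le C\rho$.

Applying OL at the origin gives a measurable selection
$$(\xi(t),v^\circ(t),e^\circ(t))\in G_N(t),\qquad|v^\circ|\le|\xi|\le\eta/4.\tag{6.5}$$
Replace $(x,v,e)$ by this selection on $Z_1\cup Z_2$, keeping $\xi$. This changes $e$ and $d$ in $L^1$, and $v$ in $L^1(\mu)$, by at most $C\mu(Z_1\cup Z_2)$. It lowers $B$ by at least $\rho^{-1/4}\eta_0\mu(Z_2)/2$.

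Lemma 6.1, with $\delta=K^{-1/3}$, now gives a process $\tilde\omega$. Write $o(1)$ for terms that vanish as $K\to\infty$. The lemma and (6.3) give
$$\theta(\Gamma(\tilde\omega))\le\theta(\Gamma(\omega))+\int(A-\rho^{1/5}+C\rho)|d|\,dt+2\big(2c(a)\|d\|_1-\delta_0\big)^++C\mu(Z_2)+o(1),$$
$$\Delta(\tilde\omega,\bar\omega)\le\Delta(\omega,\bar\omega)+C\|d\|_1+C\mu(Z_2)+o(1).$$
The set $\{|\tilde v|>r\}$ is contained in $\{|v|>\eta/4\}$, whose $\mu$-measure is at most $C\sqrt\rho$. Therefore
$$B(\tilde v)\le B(v)-\tfrac12\rho^{-1/4}\eta_0\,\mu(Z_2)+C\rho^{1/4}\big(\|d\|_1+\mu(Z_2)\big)+o(1).$$

Insert these three bounds in (6.1). For small $\rho$, the total coefficient of $\mu(Z_2)$ is negative, and $C\rho^{1/4}\le\rho^{1/5}/2$. Comparing the result with $\Phi_K(\omega)\le\bar m$, we find
$$\sqrt\rho\,\Delta(\omega,\bar\omega)+\tfrac12\rho^{1/5}\|d\|_1+\rho\|e-\bar e\|_1+K\int|x-\xi|^2d\mu\le o(1).$$
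This proves (6.4).

**Step 3: pointwise minimization.** The set $\mathcal Q$ is complete for the metric
$$\Delta_1(\omega,\tilde\omega)=|\xi(a)-\tilde\xi(a)|+\int\big(k|x-\tilde x|+k|v-\tilde v|+|e-\tilde e|+|d-\tilde d|\big)\,dt,$$
and $\Delta\le2\Delta_1$. Ekeland's principle gives $\omega_K\in\mathcal Q$ with $\Phi_K(\omega_K)\le\bar m$ that minimizes $\Phi_K+\rho\Delta_1(\cdot,\omega_K)$.

By (6.4), for large $K$ the constraint defining $\mathcal Q$ and the positive-part term involving $\delta_0$ are inactive near $\omega_K$. Put $\gamma=6\sqrt\rho$. Then $\omega_K$ is a local minimizer, among all quasi-processes, of
$$\theta(\Gamma(\omega))+B(v)+\int A|d|\,dt+K\int|x-\xi|^2d\mu+\gamma\Delta_1(\omega,\omega_K).\tag{6.6}$$
Let $(\zeta_a^K,\zeta_b^K,\lambda^K)=\nabla\theta(\Gamma(\omega_K))$, which is within $\rho$ of $\zeta$. Define
$$p(t)=-\zeta_b^K-2K\int_t^b(\xi_K-x_K)\,d\mu,\qquad q=(p,-\lambda^K).$$
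Adding a small constant vector to $\xi_K$ in (6.6) shows that $|p(a)-\zeta_a^K|\le\gamma$.

Next keep $\xi(a)$ fixed, and alter $(x,v,e,d)$ on a measurable set $Z$, subject to $(x,v,e)\in G_N(t)$ and $|d-d_K|\le k$. The arc $\xi$ moves by $O(\mu(Z))$. By Fubini's theorem, (6.6) changes by $o(\mu(Z))$ plus the integral over $Z$ of the change in
$$\begin{aligned}H_t(x,v,e,d)={}&Kk|x-\xi_K|^2+\rho^{-1/4}k(|v|-r)^+-\langle q,e\rangle+A|d|-\langle p,d\rangle\\&+\gamma\big(k|x-x_K|+k|v-v_K|+|e-e_K|+|d-d_K|\big).\end{aligned}$$
It follows that $(x_K,v_K,e_K,d_K)(t)$ minimizes $H_t$ under these constraints, for almost every $t$. Otherwise a measurable selection would lower $H_t$ by a fixed multiple of $k$ on a set of positive measure. Using it on a small subset would then lower (6.6).

We draw three consequences. First, minimality in $d$, together with continuity, gives
$$|p(t)|\le A(t)+\gamma\quad\text{for all }t.\tag{6.7}$$

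Second, comparison with the point (6.5), built from $\xi_K$, gives
$$K|x_K-\xi_K|^2+\rho^{-1/4}(|v_K|-r)^+\le C\quad\text{a.e.}$$
So $x_K-\xi_K\to0$ in $L^\infty$. For small $\rho$ and large $K$, the point $(x_K,v_K,e_K)(t)$ is therefore inner, and $G_N(t)$ coincides with $G(t)$ near it.

Third, Fermat's rule gives a limiting normal $(\alpha,\beta,\hat q)$ to $G(t)$ at that point, which we select measurably, such that
$$|\alpha-p'|\le\gamma k,\qquad|\hat q-q|\le\gamma,\qquad|\beta|\le k\big(\gamma+\rho^{-1/4}\mathbf 1_{\{|v_K|\ge r\}}\big).$$
In particular $\|\beta\|_1\le C\rho^{1/4}$. By (6.4) we also have
$$\int|p'||x_K-\xi_K|\,dt=2K\int|x_K-\xi_K|^2d\mu\to0.$$

**Step 4: choice of the sequence.** For fixed $N$, the definition of $\Sigma$ gives $\operatorname{dist}(\bar e,\Sigma)\to0$ in measure as $\rho\to0$. By (6.4), $e_K\to\bar e$ in $L^1$ as $K\to\infty$.

For $N=i$, choose $\rho$ and then $K$ so that all the errors above are less than $1/i$. Pass to a subsequence along which $\zeta$ converges and the convergences in measure hold almost everywhere. This gives (a) and (b).

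Property (c) follows from (6.2), (6.7), $|\zeta|=1$ and $\tau\to0$. Property (d) is the minimality of $H_t$ with $x$ and $d$ held fixed. □

### Proof of Theorem 2.1

By (c), the $p_i$ are uniformly bounded. Pass to a subsequence that generates a Young measure $\nu_t$. Let $p(t)$ be the mean of $\nu_t$, and put $p(a)=p_a$ and $p(b)=p_b$.

Conclusions 2 and 3 follow from (c), once we set $p=0$ on an exceptional null subset of $(a,b)$. If $\lambda_0=0$ and $p_b=0$, the bound in (c) gives $p_a=0$, which is impossible. This proves conclusion 1.

For conclusion 4, fix a $t$ at which the convergences in (a) and the inequalities (d) hold, and at which the support of $\nu_t$ consists of cluster points of $p_i(t)$. Let $\pi$ be in that support and let $z\in D(t)$. Along a subsequence, $p_i(t)\to\pi$ and $e_i(t)$ converges to a point of $\Sigma(t)$. The points $(\hat v_i,\hat e_i)$ provided by the definition of $D(t)$ may be used in (d) for large $i$. In the limit, $\langle\pi,z^f\rangle-\lambda_0z^\Lambda\le0$. Averaging over $\pi$ gives the inequality for $p(t)$.

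For conclusion 5, let $h$ be of bounded slope, and put
$$\psi_i=\langle p_i,h(t,\xi_i)\rangle,\qquad s_i=\langle\alpha_i,h(t,x_i)\rangle+\langle p_i,\ \partial_th(t,x_i)+D_xh(t,x_i)e_i^f\rangle .$$
By G and (b), the $e_i$ are uniformly integrable. Moreover,
$$|\langle p_i',h(t,\xi_i)-h(t,x_i)\rangle|\le C|p_i'||x_i-\xi_i|.$$
Thus (a) and (b) give $\psi_i'-s_i\to0$ in $L^1$. The bounded slope inequality extends to limiting normals, and shows that the $s_i^+$ are uniformly integrable.

The $\psi_i$ are bounded and $(\psi_i')^+$ is bounded in $L^1$, so their variations are bounded. By Helly's theorem, a subsequence converges everywhere to a function $\psi$ of bounded variation. This subsequence still generates $\nu_t$. Hence $\langle\pi,h(t,x_*(t))\rangle=\psi(t)$ on the support of $\nu_t$ for almost every $t$, and $\psi$ has the stated values at $a$ and $b$.

Fix $M>0$. A further subsequence of $(p_i,\max\{s_i,-M\})$ generates a Young measure whose first marginal is $\nu_t$. By (a), (b) and the definition of $\sigma_h$, for almost every $t$ each cluster point $(\pi,s)$ of this sequence satisfies $s\le\max\{\sigma_h(t,(\pi,-\lambda_0)),-M\}$. Therefore
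$$\psi(t_2)-\psi(t_1)=\lim\int_{t_1}^{t_2}s_i\,dt\le\int_{t_1}^{t_2}\!\!\int\max\{\sigma_h(t,(\pi,-\lambda_0)),-M\}\,\nu_t(d\pi)\,dt .$$
Letting $M\to\infty$ gives the Euler condition, by monotone convergence.

The subsequences depend on $h$, but $\lambda_0$, $p$ and $\nu_t$ do not. All the conclusions are positively homogeneous, so we may rescale to obtain $\lambda_0\in\{0,1\}$. □

### Proof of Theorem 3.3

We first show that, under OLF, Lemma 6.1 holds with $C\sqrt\delta$ replaced by $C_1\delta$, where $C_1$ does not depend on $N$.

Let $\mathcal W$ be the family of subspaces spanned by subsets of $\{n_j\}$, including $\{0\}$. Let $\vartheta>0$ be the least value of $\operatorname{dist}(n_j,W)$ over $W\in\mathcal W$ and $n_j\notin W$. Define
$$b_0=0,\qquad b_{l+1}=b_l+(\sqrt{b_l}+2)^2/\vartheta^2,$$
$$V(y)=\max_{W\in\mathcal W}\big\{\operatorname{dist}(y,W)^2+4\delta^2b_{\dim W}\big\}\ \ge|y|^2 .$$

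Take $y=\xi_1-\xi$ as in the proof of the lemma. Let $W$, of dimension $l$, attain the maximum, and let $y^\perp$ be the projection of $y$ on $W^\perp$. Comparison with $\{0\}$ gives $|y-y^\perp|\le2\delta\sqrt{b_l}$, so that
$$|x_1-x-y^\perp|\le2\delta(\sqrt{b_l}+1).$$
For $n_j\notin W$, comparison with $W+\mathbb Rn_j$ gives
$$\frac{\langle n_j,y^\perp\rangle^2}{\operatorname{dist}(n_j,W)^2}\ge4\delta^2(b_{l+1}-b_l),\qquad\text{whence}\qquad|\langle n_j,y^\perp\rangle|\ge2\delta(\sqrt{b_l}+2).$$
Thus $\langle n_j,x_1-x\rangle$ is nonzero and has the sign of $\langle n_j,y^\perp\rangle$. By OLF, $a_j\langle n_j,y^\perp\rangle\ge0$. The same inequality is trivial for $n_j\in W$.

At almost every $t$, the derivative of $V(y(t))$ equals that of an active term. So $Y=\sqrt{V(y)}$ satisfies
$$Y'\le k_0(Y+2\delta)+|d|,\qquad Y(a)\le2\delta\sqrt{b_n}.$$
The rest of the proof of the lemma now gives the linear estimate, with $C_1$ depending only on the $n_j$ and $c(a)$.

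Next we repeat the proof of Proposition 6.2 with an extra variable $s\ge0$, which equals $0$ at $\bar\omega$. Replace the last term of $\Phi_K$ by
$$K\int\big((|x-\xi|-s)^+\big)^2d\mu+(8C_1+2)s,$$
and add $|s-\tilde s|$ to $\Delta_1$.

In Step 2 we have $s\le\rho$. Take $Z_1=\{|x-\xi|>s+K^{-1/3}\}$ and $\delta=s+K^{-1/3}$. The bound for $\theta$ acquires a term of at most $8C_1s$. The bounds for $B$ and $\sqrt\rho\,\Delta$ together acquire at most $C\rho^{1/4}s\le s$. So (6.4) holds for the new integral penalty, and $s\to0$ as well.

In Step 3, use the new penalty in $H_t$, and let $p'$ be its gradient with respect to $\xi$. Then $|p'|=2Kk(|x_K-\xi_K|-s_K)^+$. Increasing $s$ in the analogue of (6.6) gives
$$\int_a^b|p'|\,dt\le8C_1+2+\gamma .$$
Comparison with (6.5) gives $|x_K-\xi_K|\le s_K+CK^{-1/2}$ a.e. Hence $x_K-\xi_K\to0$ in $L^\infty$, and $\int|p'||x_K-\xi_K|\,dt\to0$. The other estimates are unchanged.

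Proposition 6.2 therefore holds with $\|p_i'\|_1$ bounded. By Helly's theorem, a subsequence of the $p_i$ converges everywhere to a function $p$ of bounded variation. It generates the Dirac masses at $p(t)$, and the proof of Theorem 2.1 applies to it. □

### Proof of Theorem 4.1

Condition G holds, because $\partial\varphi$ has closed graph and bounded convex values.

The proof of Corollary 3.2 and Proposition 2.2, applied to $(g,\Lambda,S_0)$, provide $\hat v$ with $|\hat v-v|\le3k_S|\hat x-x|$. The corresponding change in $(g,\Lambda)$ is at most $3k_0|\hat x-x|$. With any $\hat w\in\partial\varphi(\hat x)$, monotonicity of $\partial\varphi$ gives OL with tripled constants.

To see that $\Sigma=\{e_*\}$ is allowed, take a sequence as in the definition of $\Sigma$, and write $x_i'=g_i-w_i$. By dominated convergence, $(g_i,\Lambda_i)\to(g_*,\Lambda_*)$ in $L^1$. Hence the bounded sequence $w_i$ tends weakly\* to $w_*$. The chain rule for convex functions gives $\frac d{dt}\varphi(x_i)=\langle w_i,x_i'\rangle$ a.e., so
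$$\int|w_i|^2dt=\int\langle w_i,g_i\rangle\,dt-\varphi(x_i(b))+\varphi(x_i(a))\longrightarrow\int|w_*|^2dt .$$
Thus $w_i\to w_*$ in $L^2$, as required.

Let $v$ be as in part 1. It can be approximated by feasible controls at nearby states, while $w$ is left unchanged. So $(g_t,\Lambda_t)(x_*,v)-(g_t,\Lambda_t)(x_*,v_*)$ belongs to $D(t)$. This proves part 1.

Now let $\varphi$ be a maximum of affine functions with gradients $c_l$. Write $w\in\partial\varphi(x)$ as a convex combination $\sum_l\theta_lc_l$ of gradients active at $x$, and take $\hat w=c_j$ active at $\hat x$. Then
$$\hat w-w=\sum_l\theta_l(c_j-c_l),\qquad\theta_l\langle c_j-c_l,\hat x-x\rangle\ge0 .$$
So OLF holds for the normalized nonzero differences $c_j-c_l$ (or for any unit vector, if $\varphi$ is affine). We use the sequences from the proof of Theorem 3.3.

The bounded slope condition for $S_0$ is the qualification needed to compute normals to the intersection of $\{(x,v)\in S_0(t)\}$ and $\{w\in\partial\varphi(x)\}$. The sum rule therefore gives a decomposition $\alpha_i=\alpha_i^1+\alpha_i^2$, which we select measurably, with
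$$(\alpha_i^1,\beta_i)\in\partial_L\langle-\hat q_i,(g_t,\Lambda_t)\rangle(x_i,v_i)+N^L_{S_0(t)}(x_i,v_i).$$
Here $\alpha_i^2$ is the $x$-component of a limiting normal to the graph of $\partial\varphi$ at a point over $x_i$. Near $x_i$, that graph is invariant under small translations of $x$ in $W(x_i)^\perp$. Hence $\alpha_i^2\in W(x_i)$.

We have $|\alpha_i^1|\le k_0|\hat q_i|+k_S|\beta_i|$, so a subsequence of the $\alpha_i^1$ converges weakly in $L^1$ to some $\alpha$. Since $p_i\to p$ pointwise, for almost every $t$ the cluster points of the bounded sequence $\alpha_i^1(t)$ lie in the compact set within braces in (3.1). By Mazur's lemma, $\alpha(t)$ lies in its convex hull.

The measures $\alpha_i^2\,dt$ converge weakly\* to $dm:=dp-\alpha\,dt$. For each of the finitely many values $W$ of $W(\cdot)$, the set $\{x:W(x)\subset W\}$ is open. Since $x_i\to x_*$ in $L^\infty$, the measure $m$ takes values in $W$ on the relatively open set $\{t:W(x_*(t))\subset W\}$. This gives the assertion on $m$.

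Finally, let $\mathcal F$ be the smallest face of $\partial\varphi(x_*(t))$ that contains $w_*(t)$. Suppose that $(x_l,w_l)\to(x_*(t),w_*(t))$ in the graph of $\partial\varphi$. For large $l$, $\partial\varphi(x_l)$ is one of the finitely many faces of $\partial\varphi(x_*(t))$. It therefore eventually contains $w_*(t)$, and hence $\mathcal F$.

It follows that $(w_*(t)-w,0)\in D(t)$ for every $w\in\mathcal F$. By the Weierstrass condition, $\langle p(t),\cdot\rangle$ attains its minimum over $\mathcal F$ at the relative interior point $w_*(t)$. It is thus constant on $\mathcal F$. □
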